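# SPARSITY CONTROL AND CONDITIONING: A SHARP THRESHOLD FOR ADAPTIVE LINEARIZED BREGMAN ITERATIONS AT LARGE BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized Bregman iterations can be held at a prescribed number $k$ of non-zero weights by adapting their threshold $\lambda$, for example with the TopK rule. Existing convergence theory treats the thresholds as given and leaves this feedback loop open. We determine how far a closed-loop guarantee can reach for smooth, strongly convex losses with an $s$-sparse minimizer, assuming exact gradients, small constant steps and a large budget $k$. The critical condition number is $\kappa_s=(1+\rho)/(1-\rho)$, where $\rho\in(0,1)$ solves $\rho^2=(1-\rho^2)^{s+1}$. Above $\kappa_s$, we construct for every sufficiently large $k$ a non-quadratic loss on which the iterates oscillate forever and $\lambda\to\infty$, from an open set of initializations. The same loss defeats every rule that keeps the number of non-zeros within a small tolerance of $k$. Below $\kappa_s$, all such rules converge from every initialization. We have $\kappa_0=3+2\sqrt2$, $\kappa_1=2+\sqrt5$ and $\kappa_s=1+(2+o(1))\sqrt{(\log s)/s}$. Thus, in contrast to hard thresholding, a large budget does not compensate for conditioning in the worst case.

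## 1 INTRODUCTION

### 1.1 BACKGROUND

Sparse convex optimization usually trades conditioning against sparsity. For a loss with condition number $\kappa$, iterative hard thresholding matches the best $s$-sparse value using $O(\kappa^2s)$ non-zeros (Jain et al., 2014). Axiotis & Sviridenko (2022) reduced this to $O(\kappa s)$, and Lin et al. (2026) gave a conditional barrier to a sublinear power of the restricted condition number. Liu & Barber (2020) showed that soft thresholding of the primal iterate has no such guarantee.

Linearized Bregman iterations (LinBreg) instead threshold a dual variable that accumulates all past gradients (Yin et al., 2008). Bungert et al. (2022) applied them to sparse training and analyzed strongly convex losses. Their threshold is fixed, so the number of non-zeros is not controlled.

### 1.2 CONVERGENCE UNDER SPARSITY CONTROL

Aloradi et al. (2026) adapt the threshold using the gap to a target sparsity. Anonymous (2027), our starting point, studies a gap rule (SGap) and the TopK rule, which selects the $(k+1)$-th largest dual magnitude. A closely related straight-through scheme is ST-3 (Vanderschueren & De Vleeschouwer, 2023). Proposition 1 of Anonymous (2027) gives convergence to a stationary point for smooth losses under a Kurdyka–Łojasiewicz condition. It assumes that $\lambda^{(t)}$ converges at rate $t^q$ with $q<-3/2$, and the dependence of $\lambda^{(t)}$ on the iterates is left for future work.

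For other straight-through methods, Mohamed et al. (2024) proved support recovery for least squares under restricted isometry. Hu et al. (2024) gave a two-parameter example in which the discontinuity of hard thresholding causes oscillation. Our example is closer in spirit to the cycles of first-order methods on non-quadratic convex losses (Lessard et al., 2016; Goujaud et al., 2023). Here, however, there is no momentum, the TopK map is Lipschitz, and the oscillation persists as the step size tends to zero.

### 1.3 CONTRIBUTIONS

We consider smooth, strongly convex losses with an $s$-sparse minimizer, exact gradients, and sufficiently small constant steps.

(I) For $\kappa>\kappa_s$ and every sufficiently large budget, we construct a loss on which every sufficiently accurate sparsity controller fails from an open set of initializations. For $s\ge1$ and $\kappa>\kappa_{s-1}$, failure can be forced from the zero initialization.

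(II) For $\kappa<\kappa_s$, we prove global closed-loop convergence of all these controllers under explicit conditions on the budget and the step size. Hence $\kappa_s$ is sharp, and no sufficiently accurate controller improves on the threshold of TopK.

## 2 SPARSITY-CONTROLLED MIRROR DESCENT

### 2.1 THE CLOSED LOOP

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{soft}_\lambda(p)_i=\operatorname{sign}(p_i)\max\{|p_i|-\lambda,0\}$. Let $\Lambda_j(p)$ be the $(j+1)$-th largest magnitude of $p\in\mathbb R^d$. Fix a budget $k\ge1$ and a tolerance $0\le\ell\le k$ with $k+\ell<d$, and an adaptation interval $\Delta t\in\mathbb N$.

A **$(k,\ell)$-controlled run** is a sequence

$$\theta^{(t)}=\operatorname{soft}_{\lambda^{(t)}}(p^{(t)}),\qquad p^{(t+1)}=p^{(t)}-\tau\nabla\mathcal L(\theta^{(t)}),\tag{1}$$

whose thresholds satisfy

$$\Lambda_{k+\ell}(p^{(t)})\le\lambda^{(t)}\le\Lambda_{k-\ell}(p^{(t)})\quad\text{if }t\bmod\Delta t=0,\qquad \lambda^{(t)}=\lambda^{(t-1)}\quad\text{otherwise}.\tag{2}$$

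The case $\ell=0$ is TopK, with time counted from its first adaptation. Condition (2) also holds for any rule whose number of non-zeros differs from $k$ by less than $\ell$ at adaptation steps. The rule may use the whole history and may even know the minimizer. Runs of SGap are covered if they stay in this band.

**Assumption 1.** *The loss $\mathcal L$ is $\mu$-strongly convex and $L$-smooth with $L/\mu=\kappa$, and its minimizer $\theta^*$ has at most $s$ non-zero entries.*

By rescaling $\tau$, we normalize to $\mu=1-\delta$ and $L=1+\delta$, where $\delta=(\kappa-1)/(\kappa+1)$. Then

$$\|\nabla\mathcal L(\theta)-(\theta-\theta^*)\|\le\delta\|\theta-\theta^*\|.\tag{3}$$

Define $\rho=\rho_s\in(0,1)$ and $\kappa_s$ by

$$\rho^2=(1-\rho^2)^{s+1},\qquad \kappa_s=\frac{1+\rho}{1-\rho}.\tag{4}$$

Thus $\kappa>\kappa_s$ exactly when $\delta>\rho$. Taking logarithms in (4) gives $\rho_s^2\sim(\log s)/s$.

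| $s$ | 0 | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\kappa_s$ | $3+2\sqrt2$ | $2+\sqrt5$ | 3.58 | 2.30 | 1.45 | 1.16 |

### 2.2 CONVERGENCE ANALYSIS

We begin with the lower bound. All proofs are in the appendix.

**Theorem 1.** *Let $s\ge0$ and $\kappa>\kappa_s$. There are $k_0$ and $\zeta>0$ with the following property. For all $k\ge k_0$ and $0\le\ell\le\zeta k$, there exist a $C^\infty$ loss on $\mathbb R^{k+\ell+s+2}$ satisfying Assumption 1, a non-empty open set $U$, and $\tau_0>0$, such that every $(k,\ell)$-controlled run with $p^{(0)}\in U$ and $\tau\Delta t\le\tau_0$ satisfies:*

*(i) $\lambda^{(t)}\to\infty$;*

*(ii) $\theta^{(t)}$ is bounded but does not converge, and $\|\theta^{(t)}-\theta^*\|>\|\theta^*\|$ infinitely often;*

*(iii) the convex hull of the iterates has positive distance from $\theta^*$.*

By (iii), neither averaging nor selecting the best iterate recovers the minimizer. One more non-zero coordinate removes the need for a special initialization.

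**Corollary 1.** *Let $s\ge1$ and $\kappa>\kappa_{s-1}$. For all sufficiently large $k$ and sufficiently small $\ell/k$, there is a $C^\infty$ loss satisfying Assumption 1 on which every $(k,\ell)$-controlled run with $p^{(0)}=0$ and sufficiently small $\tau\Delta t$ fails to converge. Moreover, $\lambda^{(t)}\to\infty$ and $\liminf_t\|\theta^{(t)}-\theta^*\|>0$.*

The constant in Theorem 1 cannot be lowered.

**Theorem 2.** *Let Assumption 1 hold with $\kappa<\kappa_s$, and put $\omega=\rho-\delta$. If*

$$k\ge\frac{1300\,(s+\ell)}{\rho^2\omega^2},\qquad \tau\Delta t\le\frac{\omega}{250\sqrt k},$$

*then every $(k,\ell)$-controlled run satisfies $\sum_t\|\theta^{(t)}-\theta^*\|<\infty$. In particular, $\theta^{(t)}\to\theta^*$ and $p^{(t)}$ converges. For TopK, $\lambda^{(t)}$ converges as well.*

**Remark 1.** *The proof of Theorem 2 uses only (3), so it also covers non-convex losses with that property. The losses in Theorem 1 are easy for other sparse methods: hard thresholding minimizes them with the same budget once $k$ exceeds a constant multiple of $\kappa^2s$ (Jain et al., 2014).*

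### 2.3 MECHANISM

By (3), the loss can tilt the dual velocity by a fraction $\delta$ of the current error. The construction uses this in two alternating phases.

In the first phase, a weak force lowers the few dual coordinates that determine $\lambda$. The controller follows them, which enlarges about $k$ weights at once. The resulting error drives the dual variables of the true support far below the threshold.

In the second phase, these variables return one at a time, starting with the largest entry of $\theta^*$. Each return pushes the remaining ones further down and lifts the bulk of the dual vector. Together with one auxiliary coordinate, the returns produce an amplification factor $(1-\delta^2)^{-(s+1)/2}$. The bulk, and with it $\lambda$, ends higher than it started when $\delta(1-\delta^2)^{-(s+1)/2}>1$. This is the condition $\delta>\rho$.

## 3 CONCLUSIONS

At large budgets and small steps, the convergence result for prescribed thresholds extends to the closed loop below $\kappa_s$ and fails above it. This is a worst-case statement. Our losses are non-quadratic, the entries of their minimizers lie on widely separated scales, and we have not optimized $k_0$ or $\zeta$. We make no claim of failure for least squares or for trained networks. The case $\kappa=\kappa_s$, small budgets, and stochastic gradients are not settled here.

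# APPENDIX

## A THEORY AND PROOFS

### A.1 PRELIMINARIES

Both theorems use the same weights. Put $N=s+1$, $q=(1-\rho^2)^{-1}$, $c_0=1$, and $c_j=\rho q^{j/2}$ for $1\le j\le N$. From $q-1=\rho^2q$ and (4),

$$\sum_{i=0}^jc_i^2=q^j,\qquad \rho\le c_1\le\dots\le c_N=1,\qquad \|c\|=1/\rho.\tag{5}$$

We write $h^{(t)}=\theta^{(t)}-\theta^*$.

**Lemma 1.** *Assume (3) and $\tau\Delta t\le1/8$. Let $t_0$ be an adaptation step, $t_0\le t<t_0+\Delta t$, and $p\in[p^{(t)},p^{(t+1)}]$. Then both $\|p-p^{(t_0)}\|$ and $\|h^{(t)}-h^{(t_0)}\|$ are at most $4\tau\Delta t\|h^{(t_0)}\|\le\|h^{(t_0)}\|/2$.*

*Proof.* Soft thresholding with a fixed threshold is non-expansive, and $\|\nabla\mathcal L(\theta^{(t)})\|\le2\|h^{(t)}\|$. By induction, $\|h^{(t)}\|\le2\|h^{(t_0)}\|$ and every step in the block has length at most $4\tau\|h^{(t_0)}\|$. □

### A.2 A REDUCED SYSTEM THAT CYCLES

Let $\delta>\rho$. We first construct a differential equation that does not depend on $k$. It uses two standard devices: cutoffs that vary slowly on a logarithmic scale, and a fast switch with hysteresis.

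**Directions.** Index $\mathbb R^{N+1}$ by $0,\dots,N$. Set $g^j=q^{-j/2}(c_0,\dots,c_j,0,\dots,0)$ for $1\le j\le N$, and $g^0=g^N$. These are unit vectors with $\langle g^j,e_j\rangle=\rho$.

Choose symmetric matrices $R_j$ of norm one with $R_je_j=g^j$. For $j=0$, take a reflection. For $j\ge1$, take a reflection on coordinates $0,\dots,j$ and extend it by zero.

Fix $\alpha\in(\rho,\delta)$ and let $v^j=-e_j+\alpha g^j$. By (5),

$$\langle c,v^j\rangle=(\alpha/\rho-1)c_j>0\qquad(0\le j\le N).$$

We can therefore fix $\varepsilon,\gamma\in(0,1/2]$ with $\alpha(1+3\varepsilon)<\delta$ and $\delta(1+\varepsilon)\le1-\gamma$, such that every $v$ with $\|v-v^j\|\le2\varepsilon$ satisfies

$$\|v\|\le2,\qquad\langle c,v\rangle\ge\gamma,\qquad
\begin{cases}v_i\ge\gamma\ \ (1\le i\le N)&\text{if }j=0,\\ v_i\ge\gamma\ \ (1\le i<j),\quad v_j\le-\gamma&\text{if }j\ge1.\end{cases}\tag{6}$$

**Scales.** There is $K=K(\varepsilon)>1$ such that every interval $[a,b]\subset(0,\infty)$ admits a smooth cutoff $0\le\beta\le1$ with

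$$\beta=1\text{ on }[a,b],\qquad \operatorname{supp}\beta\subset[a/K,Kb],\qquad |u\beta'(u)|,\ |u^2\beta''(u)|\le\varepsilon.$$

It suffices to use slow ramps in $\log u$. Define

$$A=8(N+2)K^2/\varepsilon,\qquad a_j=A^j\ \ (1\le j\le N),\qquad C_0=\frac4\gamma\sum_{j=1}^Na_j\log a_j.$$

Then choose $Y$ and $D$ with

$$Y\ge4Na_N,\qquad \gamma Y\ge3+(C_0+2a_N+2)/\rho,\qquad D=AY.\tag{7}$$

Let $\beta_j$ be the cutoff for $[a_j/2,2a_j]$ when $1\le j\le s$. Let $\beta_N$ be the cutoff for $[a_N/2,6Y]$, and $\beta_0$ the cutoff for $[D/2,4D]$. Their supports are disjoint. Put

$$\Psi(\eta)=\frac\alpha2\sum_{j=0}^N\beta_j(\|\eta\|)\langle\eta,R_j\eta\rangle,\qquad G(\eta)=\frac12\|\eta\|^2-\Psi(\eta).$$

For $\|\eta\|\in\operatorname{supp}\beta_j$, the product rule gives

$$\nabla\Psi(\eta)=\alpha\beta_j(\|\eta\|)R_j\eta+\varepsilon'\eta,\qquad\|\nabla^2\Psi(\eta)\|\le\alpha(1+3\varepsilon)<\delta.\tag{8}$$

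Here $|\varepsilon'|\le\varepsilon/2$, and $\varepsilon'=0$ where $\beta_j=1$. Outside these supports, $\Psi$ vanishes. In particular, $\|\nabla\Psi(\eta)\|\le\delta\|\eta\|$ and $\|\nabla G(\eta)\|\le2\|\eta\|$ everywhere.

**The switch.** Write $Z=\eta_0$ and $r=\|(\eta_1,\dots,\eta_N)\|$. In terms of $(Z,r)$, define

$$\begin{aligned}
P_+&=(\{1\}\times[0,5Y])\cup([1,3]\times[0,\tfrac{a_1}4])\cup([3,2D]\times[0,Y])\cup(\{2D\}\times[0,3Y]),\\
P_-&=(\{2\}\times[\tfrac{a_1}2,5Y])\cup([2,D]\times[2Y,5Y])\cup([2,3D]\times[4Y,5Y])\cup(\{3D\}\times[0,5Y]).
\end{aligned}$$

These describe disjoint compact subsets of $\mathbb R^{N+1}\setminus\{0\}$. Hence there is $\Gamma\in C_c^\infty(\mathbb R^{N+1})$ with $\Gamma(0)=0$ and

$$\pm(\Gamma-\partial_0G)\ge24D^2\quad\text{on }P_\pm.$$

**The system.** The state consists of $\xi=(Z,x)\in\mathbb R\times\mathbb R^N$ and a scalar $B$. Write $X=(B,x)$ and

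$$\eta(\xi)=\big(Z,\ \min\{x_1,a_1\},\dots,\min\{x_s,a_s\},\ \max\{x_N,0\}\big).$$

Consider the globally Lipschitz system

$$\dot X=-\nabla G(\eta),\qquad \dot Z=\Gamma(\eta)-\partial_0G(\eta).\tag{9}$$

Its right-hand side does not depend on $B$. We use two consequences of the construction.

**(F1)** During an uninterrupted stay in $P_+$ or $P_-$, the vector $X$ moves by at most $1$. Indeed, the stay lasts at most $3D/(24D^2)$, and $\|\dot X\|\le8D$.

**(F2)** If $\beta_j(\|\eta\|)=1$ and $\|\eta-\eta_je_j\|\le\varepsilon\eta_j$, then $\dot X=\eta_jv$ for some $v$ satisfying (6). This follows from $\dot X=-\eta+\alpha R_j\eta$.

Let $\Omega=\{\xi:3\le Z\le2D,\ \|x\|\le a_1\}$.

**Lemma 2.** *Every solution of (9) starting in $\Omega$ reaches the interior of $\Omega$ at a time when $B$ has increased by more than $2$. Until then $Z\ge1$, and $Z$ takes both values $2D$ and $2$.*

*Proof.* We follow $W=\langle c,X\rangle$ through four steps.

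**Step 1: switching on.** The solution stays in $P_+$ until $Z=2D$. By (F1), we then have $\|x\|\le a_1+1$.

**Step 2: large $Z$.** This step lasts until $Z=D$. As long as $r\le5Y$, the set $P_-$ keeps $Z\le3D$. Since $5Y\le\varepsilon D$, (F2) applies with $j=0$. Thus $W$ and all $x_i$ increase at rate at least $\gamma Z$, while $\dot x_N\le2Z$. Also $|\eta_i|\le a_N$ for $1\le i\le s$, so

$$\eta_N\le r\le\eta_N+Y/4.$$

If $x_N$ reaches $4Y$, the solution stays in $P_-$ for the rest of the step. The step therefore ends in finite time, with $x_N\le4Y+1$ and $r<5Y$ throughout.

On the other hand, $Z$ cannot fall below $2D$ while $r\le3Y$. Hence $x_N\ge11Y/4$ at the end, which implies $\int Z\,dt\ge Y$. So $W$ and every $x_i$ gain at least $\gamma Y$.

**Step 3: switching off.** The solution now stays in $P_-$ until $Z=2$. By (F1) and (7), at that time

$$x_i\ge\gamma Y-a_1-2\ge a_N+C_0\quad(1\le i\le N),\qquad x_N\le4Y+2.\tag{10}$$

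**Step 4: successive returns.** We pass through stages $j=N,N-1,\dots,1$. Stage $j$ ends when $x_j=1$, and we stop altogether when $Z=3$. We claim that throughout stage $j$,

$$1\le Z\le3,\qquad x_i\ge a_i\ \ (i<j),\qquad |x_i|\le1\ \ (i>j).\tag{11}$$

While (11) holds, we have

$$\|\eta-\eta_je_j\|\le(N+2)A^{j-1}\le\varepsilon a_j/(8K).\tag{12}$$

*Main part: $x_j\ge a_j$.* By (12), (F2) applies. Hence $x_j$ decreases at rate at least $\gamma a_j$, while $W$ and all $x_i$ with $i<j$ increase.

*Tail: $1\le x_j\le a_j$.* Here $\eta_j=x_j$ and $\|\eta\|\le2a_j$. If $\|\eta\|\in\operatorname{supp}\beta_j$, then $\|\eta\|\ge a_j/(2K)$, and (12) gives $\|\eta\|\le(1+\varepsilon)x_j$. Therefore

$$\dot x_j\le-x_j+\delta\|\eta\|\le-\gamma x_j.$$

Otherwise only a cutoff $\beta_i$ with $1\le i<j$ can contribute. Row $j$ of $R_i$ is zero, so (8) again gives $\dot x_j\le-\gamma x_j$. The tail thus lasts at most $\gamma^{-1}\log a_j$, with $\|\dot X\|\le4a_j$. All tails together move $X$ by at most $C_0$.

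*Verification of (11).* Before its own stage, a coordinate can decrease only during tails. By (10) it stays at least $a_N$. For $i>j$, row $i$ of every contributing matrix is zero. Thus $\dot x_i=-(1-\varepsilon')\eta_i$, and $|x_i|$ does not increase. Finally, $r\le5Y$ throughout, so $P_+$ keeps $Z\ge1$.

*Termination.* While $x_1\ge a_1/2$ we have $r\ge a_1/2$, so $P_-$ keeps $Z\le2$. Hence we can stop only in the last tail, with $x_1<a_1/2$. If $x_1$ falls to $a_1/8$, then from that time on $r\le a_1/8+N\le a_1/4$, and the solution lies in $P_+$. By (F1), $Z$ reaches $3$ before $x_1$ reaches $1$. At the stopping time, $\|x\|\le a_1/2+N<a_1$.

Adding the four steps, $W$ has gained at least $\gamma Y-(C_0+2)/\rho$. The initial and final values of $x$ differ by at most $2a_1$. Since $c_0=1$, (7) shows that $B$ has gained at least $3$. At the stopping time $\dot Z>0$, so the solution lies in the interior of $\Omega$ immediately afterwards. □

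The cycle survives small perturbations.

**Lemma 3.** *There are $\varepsilon_0,C_1>0$ and a compact set $\mathcal K\subset\{Z\ge1/2\}$ with the following property. Consider Euler's method for (9), started in $\Omega$, with step size at most $\varepsilon_0$ and an error of norm at most $\varepsilon_0$ in each evaluation of the vector field. Then $\xi^{(t)}\in\mathcal K$ and $B^{(t)}\ge B^{(0)}-C_1$ for all $t$. Moreover, $B^{(t)}\to\infty$, and each of $Z^{(t)}\le3$ and $Z^{(t)}\ge2D-1$ holds infinitely often.*

*Proof.* Fix a point of $\Omega$ and its trajectory from Lemma 2. By the discrete Grönwall inequality, perturbed Euler sequences starting sufficiently nearby stay as close to this trajectory as we wish, provided the step size and errors are small enough. They therefore keep $Z\ge1/2$, meet both stated bounds on $Z$, and return to $\Omega$ with a gain of at least $1$ in $B$. Finitely many such neighborhoods cover $\Omega$, which gives uniform $\varepsilon_0$, $C_1$ and $\mathcal K$. Now repeat the argument after each return. □

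### A.3 PROOF OF THEOREM 1

**The loss.** We use coordinates $1,\dots,N$ and two further groups: a *bulk* $\mathcal B$ of size $n=k-\ell-N$ and a *floor* $\mathcal F$ of size $N+1+2\ell$. Let $\theta_j^*=a_j$ for $1\le j\le s$, with all other entries zero. For $h=\theta-\theta^*$, put

$$\Pi h=\Big(n^{-1/2}\sum_{i\in\mathcal B}h_i,\ -h_1,\dots,-h_s,\ h_N\Big),\qquad f(h)=|\mathcal F|^{-1/2}\sum_{i\in\mathcal F}h_i.$$

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(u)=u$ on $[-1,1]$, and define

$$\mathcal L(\theta)=\frac12\|h\|^2-\Psi(\Pi h)+\sqrt{|\mathcal F|/n}\;\chi(f(h))\,\Gamma(\Pi h).\tag{13}$$

The linear map $(\Pi,f)$ has orthonormal rows. Thus the Hessian of the last term has norm at most $C\sqrt{|\mathcal F|/n}$, where $C$ depends only on $\chi$ and $\Gamma$. Choose $k_0$ large and $\zeta$ small. Then (8) gives

$$\sup_\theta\|\nabla^2\mathcal L(\theta)-I\|<\delta.\tag{14}$$

Since $\nabla\mathcal L(\theta^*)=0$, Assumption 1 holds. Enlarge $k_0$ so that also $\sqrt{N/n}\,\sup|\Gamma|\le\varepsilon_0/2$.

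**Reduced coordinates.** Let $\bar b$ and $\bar f$ be the means of $p$ over $\mathcal B$ and $\mathcal F$. Define

$$B=\sqrt n\,\bar b,\qquad Z=\sqrt n(\bar b-\bar f),\qquad x_j=a_j+\bar f-p_j\ \ (j\le s),\qquad x_N=p_N-\bar f.$$

Call the largest difference between two entries of the same group the *spread* of $p$. Within a group, (1) applies the map $u\mapsto u-\tau\operatorname{soft}_\lambda(u)$ and adds a common term. This map is non-expansive for $\tau\le1$, so the spread never increases.

**The floor determines the threshold.** Suppose that $\xi\in\mathcal K$, that $B\ge B_0$, and that the spread is at most $w_0\le1/(4\sqrt n)$. For $B_0$ large, all entries of $p$ are positive. The $k+\ell+1$ entries in $\mathcal B\cup\mathcal F$ are at least $\min_{\mathcal F}p_i$, and only $k-\ell$ entries lie outside $\mathcal F$. Hence

$$\min_{\mathcal F}p_i\le\Lambda_{k+\ell}(p)\le\Lambda_{k-\ell}(p)\le\max_{\mathcal F}p_i.$$

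Every threshold allowed at an adaptation step is therefore within $w_0$ of $\bar f$.

Let $\bar\theta(\xi)$ have entries $\max\{a_j-x_j,0\}$ for $j\le s$, $\max\{x_N,0\}$ at $N$, $Z/\sqrt n$ on $\mathcal B$, and $0$ on $\mathcal F$. If the three conditions above hold up to step $t$, Lemma 1 yields

$$\theta^{(t)}=\bar\theta(\xi^{(t)})+O(w_0+\tau\Delta t).\tag{15}$$

The constant may depend on $k$ and $\ell$, but not on $t$ or $B$.

**Reduced dynamics.** At $\theta=\bar\theta(\xi)$ we have $\Pi h=\eta(\xi)$ and $f(h)=0$. Differentiating (13) there gives

$$\partial_j\mathcal L=-\partial_jG\ \ (j\le s),\qquad\partial_N\mathcal L=\partial_NG,\qquad\partial_i\mathcal L=\frac{\partial_0G}{\sqrt n}\ \ (i\in\mathcal B),\qquad\partial_i\mathcal L=\frac{\Gamma}{\sqrt n}\ \ (i\in\mathcal F).$$

In reduced coordinates, the velocity $-\nabla\mathcal L(\bar\theta)$ is therefore the vector field (9), except for a term $\pm\Gamma/\sqrt n$ in each $x_j$. By (15), for small $w_0$ and $\tau_0$ the run takes a perturbed Euler step as in Lemma 3.

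Let $U$ be the set of $p$ with $\xi\in\operatorname{int}\Omega$, $B>B_0+C_1$, and spread less than $w_0$. It is non-empty and open. The bounds of Lemma 3 at step $t+1$ involve only the errors up to step $t$. By induction, the three conditions therefore hold along every run from $U$, and Lemma 3 applies to the whole run.

Now $\lambda^{(t)}=B^{(t)}/\sqrt n+O(1)\to\infty$, which is (i). By (15), $\theta^{(t)}$ is bounded, and after decreasing $w_0$ and $\tau_0$ we have $|(\Pi h^{(t)})_0-Z^{(t)}|\le1/4$. Thus $(\Pi h^{(t)})_0$ is infinitely often below $4$ and infinitely often above $D>\|\theta^*\|$, which gives (ii). It is always at least $1/4$. Since $h\mapsto(\Pi h)_0$ is linear with norm one, (iii) follows. □

### A.4 PROOF OF COROLLARY 1

Take the loss (13) for sparsity $s-1$ and budget $k-1$, and fix $p^\dagger\in U$. We add one primal coordinate $\vartheta$, with dual variable $y$, whose initial motion carries $p$ into $U$. Let $\varphi\in C_c^\infty((0,1))$ have integral one, and set

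$$\tilde{\mathcal L}(\theta,\vartheta)=\mathcal L(\theta)+\frac12(\vartheta-H)^2-\frac RT\,\varphi\Big(\frac{\vartheta}{TH}\Big)\chi\Big(\frac{\langle p^\dagger,\theta\rangle}R\Big).$$

We choose first $T$ small, then $R$ large, then $H$ large, and finally $\tau\Delta t$ small. The Hessian of the last term has norm

$$O\Big(\frac1{TR}+\frac1{T^2H}+\frac R{T^3H^2}\Big).$$

By the strict inequality (14), Assumption 1 holds with minimizer $(\theta^*,H)$.

Start from zero and consider steps with $t\tau\le3T$. Since $\|\theta^{(t)}\|\le\|p^{(t)}\|$, Grönwall's inequality gives $\|p^{(t)}\|\le C$, with $C$ independent of $T$, $R$ and $H$. For large $R$, the function $\chi$ is thus evaluated only where it is the identity. Also $\lambda^{(t)}\le C$, because $k-\ell\ge1$.

The increment of $y$ is $\tau(H-\vartheta+O(R/(T^2H)))$. For large $H$, this gives $y^{(t)}=t\tau H(1+O(T))$, and therefore

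$$\vartheta^{(t)}/(TH)=t\tau/T+O(T).$$

Choose an adaptation step $t_1$ with $2T\le t_1\tau\le3T$. Summing (1) produces a Riemann sum:

$$p^{(t_1)}=O(T)+\frac\tau T\sum_{t<t_1}\varphi\big(t\tau/T+O(T)\big)\,p^\dagger=p^\dagger+O(T+\tau/T)\in U.$$

At this step, $y-\bar f\ge\frac54TH$. We show by induction that this inequality persists. Along the runs of Theorem 1, the speed of $\bar f$ and the differences $|\lambda-\bar f|$ and $\|p\|_\infty-\bar f$ are bounded independently of $H$. So, while the inequality holds, $y$ is the largest dual entry and $\vartheta>TH$. The coupling term then vanishes, and $p$ follows a $(k-1,\ell)$-controlled run for $\mathcal L$. One step replaces $y-\bar f$ by

$$(1-\tau)(y-\bar f)+\tau(H+O(1)),$$

which is again at least $\frac54TH$. Theorem 1 therefore applies from step $t_1$ on. □

### A.5 PROOF OF THEOREM 2

The weights that measured the gain in Lemma 2 now define a Lyapunov function. We need the following inequality.

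**Lemma 4.** *Let $J\subset\{1,\dots,s\}$ and $E=(1+\sum_{j\in J}c_j^2)^{1/2}$. Then $\rho^2(E^2+1)\le1$, and:*

*(a) $\sum_{j\in J}c_jx_j\ge\rho E\|x\|$ for every non-negative, non-decreasing $x\in\mathbb R^J$;*

*(b) $\sigma+\rho E\sqrt{1-\sigma}\ge\rho\sqrt{E^2+\sigma}$ for $0\le\sigma\le1$.*

*Proof.* The first claim follows from (5).

For (a), write $x$ as a non-negative combination of indicators of the sets $J'=\{j\in J:j\ge i\}$ with $i\in J$. By the triangle inequality, it suffices to treat one indicator. With $l=|J'|$ and $C=\sum_{J'}c_j$, we must show $l\rho^2E^2\le C^2$. If $l=1$, then $\rho^2E^2\le\rho^2q^i=c_i^2$. If $l\ge2$, we use $\rho c_j\le\rho\le c_i$ to obtain

$$\rho^2E^2\le\rho^2q^{i-1}+\rho^2\sum_{J'}c_j^2\le(1-\rho^2)c_i^2+\rho c_iC.$$

Since $2c_i\le lc_i\le C$, this gives $l\rho^2E^2\le\big(\frac{1-\rho^2}2+\rho\big)C^2\le C^2$.

For (b), squaring reduces the claim to

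$$\sigma+2\rho E\sqrt{1-\sigma}\ge\rho^2(E^2+1).$$

The left side is concave in $\sigma$, so we check the endpoints. At $\sigma=1$, this is the first claim. At $\sigma=0$, it follows from $\rho\le\rho E\le1$. □

**The Lyapunov function.** After permuting coordinates and changing signs, $\theta^*$ is supported in $S=\{1,\dots,s\}$ and $0\le\theta_1^*\le\dots\le\theta_s^*$. In this subsection, put $n=k+1-s-\ell$ and $\iota=\sqrt{(s+\ell)/n}$. The budget assumption gives $\iota\le\rho\omega/36$.

Given $p$, let $I$ index its $n$ largest magnitudes outside $S$, and let $m$ be their mean. With $\operatorname{sign}(0)=1$, define

$$u=\frac1{\sqrt n}\sum_{i\in I}\operatorname{sign}(p_i)e_i,\qquad
w_i=\begin{cases}\operatorname{sign}(p_i)(|p_i|-m),&i\in I,\\ \operatorname{soft}_m(p_i)-\theta_i^*,&i\in S,\\0,&\text{otherwise}.\end{cases}$$

Note that $\langle u,w\rangle=0$. Set

$$V(p)=\sqrt n\,m+\|w\|+\sum_{j\in S}c_j\big(m-p_j+\operatorname{soft}_m(p_j)\big).$$

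This function is continuous, non-negative, and independent of how ties are broken.

Let $J=\{j\in S:|p_j|\le m\}$, and let $w^\circ$ be $w$ with its entries in $J$ set to zero. Put

$$g=u+\frac{w^\circ}{\|w\|}-\sum_{j\in J}c_je_j,\qquad\sigma=\frac{\|w^\circ\|^2}{\|w\|^2},$$

where both fractions are read as zero if $w=0$. The three parts of $g$ are orthogonal, so $\|g\|^2=E^2+\sigma\in[1,\rho^{-2}]$. Since $w_j=-\theta_j^*$ on $J$, Lemma 4 gives

$$\langle g,u\rangle=1\ge\rho\|g\|,\qquad\langle g,w\rangle=\sigma\|w\|+\sum_{j\in J}c_j\theta_j^*\ge\rho\|g\|\|w\|.\tag{16}$$

**Alignment with the error.** Let $\lambda\in[\Lambda_{k+\ell}(p),\Lambda_{k-\ell}(p)]$ and $h=\operatorname{soft}_\lambda(p)-\theta^*$. At least $n$ magnitudes outside $S$ are at least $\lambda$. Hence $z=\sqrt n(m-\lambda)$ is non-negative, and $h$ agrees with $zu+w$ on $I$. In particular, $z=\langle u,h\rangle\le\|h\|$.

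Outside $I$, the entries of $h$ and $zu+w$ differ by at most $z/\sqrt n$. If $h$ has a non-zero entry outside $S\cup I$, then all of $I$ is active. There are therefore at most $k+\ell-n\le s+2\ell$ such entries. It follows that

$$\|h-zu-w\|\le\sqrt2\,\iota\|h\|.$$

By (16), $\langle g,zu+w\rangle\ge\rho\|g\|\|zu+w\|$. Consequently,

$$\langle g,h\rangle\ge(\rho-3\iota)\|g\|\|h\|.\tag{17}$$

**Derivative along one step.** Move $p$ from $p^{(t)}$ to $p^{(t+1)}$ with velocity $v=-\nabla\mathcal L(\theta^{(t)})$. The segment splits into finitely many pieces on whose interiors $I$, $J$ and the signs can be taken constant, and $w$ vanishes either identically or nowhere. On each piece, $\dot m=\langle u,v\rangle/\sqrt n$.

The bracket in $V$ equals $m-p_j$ for $j\in J$, and equals $0$ or $2m$ otherwise. In the derivative of $\|w\|$, the terms containing $\dot m$ cancel on $I$, because $\langle u,w\rangle=0$. Therefore

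$$\dot V\le\langle g,v\rangle+\Big(\sqrt s+2\sum_{j\in S}c_j\Big)|\dot m|\le\langle g,v\rangle+\frac{6\iota}\rho\|h^{(t)}\|.\tag{18}$$

Here we used $\sum_Sc_j\le\sqrt s/\rho$ and $\|v\|\le2\|h^{(t)}\|$.

Let $t_0\le t$ be the latest adaptation step. In (17), choose $\lambda$ as the point of $[\Lambda_{k+\ell}(p),\Lambda_{k-\ell}(p)]$ closest to $\lambda^{(t_0)}$. Order statistics are 1-Lipschitz, so $|\lambda-\lambda^{(t_0)}|\le\|p-p^{(t_0)}\|$. The smaller of these two thresholds leaves at most $2k$ entries of its own dual vector active. Changing the threshold at that vector first, and then changing the vector, gives

$$\|h-h^{(t_0)}\|\le(1+\sqrt{2k})\|p-p^{(t_0)}\|.$$

By Lemma 1 and the step size assumption,

$$\|h-h^{(t)}\|\le8(2+\sqrt{2k})\,\tau\Delta t\,\|h^{(t)}\|\le\frac\omega8\|h^{(t)}\|.$$

Combining this with (3) and (17) yields

$$\langle g,v\rangle\le-\Big(\rho-3\iota-\frac\omega4-\delta\Big)\|g\|\|h^{(t)}\|.$$

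The bracket is positive and $\|g\|\ge1$. Thus (18) becomes

$$\dot V\le-\Big(\frac{3\omega}4-\frac{9\iota}\rho\Big)\|h^{(t)}\|\le-\frac\omega2\|h^{(t)}\|.$$

Integrating over each step and summing, we obtain

$$\sum_{t=0}^\infty\|\theta^{(t)}-\theta^*\|\le\frac{2V(p^{(0)})}{\tau\omega}.$$

By (1) and (3), the dual sequence has finite length and converges. For TopK, continuity of $\Lambda_k$ gives convergence of $\lambda^{(t)}$. □
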